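\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{sectsty}
\allsectionsfont{\sffamily\mdseries\upshape}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\ty}[1]{\{\mathrm{#1}\}}
\newcommand{\arc}[1]{\xrightarrow{\,#1\,}}
\newcommand{\tr}[1]{{?}#1}
\newcommand{\fin}{\mathrm{finish}}

\title{A Note on Hardness Frameworks without Synchronization and Computational Complexity of Door Races}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang's EXPTIME-hardness framework for Xiangqi and Janggi is a race between a red and a black avatar. It uses six types of doors and a synchronization gadget based on deadlines.
We ask which doors remain hard when Red has to win however fast Black moves.
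There are eight door types in all, and we answer the question for all 256 sets of types, on directed networks where crossings and passing are allowed.
The problem is EXPTIME-complete for the 226 sets that contain one of six minimal sets, and PSPACE-complete for 26 others.
The last four sets are complete for NL, NP, coNP and DP.
When the avatars have equal speeds, any single door type that involves both players is already EXPTIME-complete.
\end{abstract}

\section{Introduction}

A hardness framework is a list of gadgets whose construction in a game proves the game hard.
In the one-player frameworks it does not matter how long a gadget takes to cross.
The two-player framework of Zhang \cite{zhang} is different.
Red and Black race through separate networks which are coupled by doors.
A door has an open path, a traverse path and a close path, and its \emph{type} lists the owners of these paths in that order.
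For example, Red opens and closes an RBR door and Black traverses it.
Zhang uses six of the eight types. Four of them make up a synchronization gadget, which punishes an avatar that misses a deadline.

How much of the hardness comes from the doors, and how much from the deadlines?
To separate the two we study the \emph{untimed race}, in which Red must win no matter how fast Black is.
As in \cite{zhang}, one-way and crossover gadgets are available, so the networks are arbitrary directed graphs. We treat the crossing of a path as one indivisible step, and players may pass.

We determine the complexity of the untimed race for every set $T$ of door types (Theorem \ref{untimed}).
It is EXPTIME-complete if $T$ contains one of
\begin{equation}\label{hard}
\begin{gathered}
\ty{RBR},\quad \ty{RBB},\quad \ty{RRR,BRB},\quad \ty{BRR,BRB},\\
\ty{BRR,RRB},\quad \ty{RRR,RRB,BBB},
\end{gathered}
\end{equation}
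and otherwise it is in PSPACE, where we also find its exact class.
Each set in (\ref{hard}) gives an EXPTIME-hardness framework whose only timing requirement is that Black be fast enough.
The last set shows that hardness can need three types together, although any two of them give a problem in PSPACE.

For comparison, we prove that at equal speeds every type other than RRR and BBB is EXPTIME-complete alone (Theorem \ref{timed}).
So, unless PSPACE equals EXPTIME, exactly 26 sets of types owe their EXPTIME-hardness to timing.

Section 2 covers earlier work.
Section 3 defines the races and builds the frameworks.
Sections 4 and 5 treat untimed and timed races, and Section 6 concludes.

\section{Previous Work}

Door frameworks began with one-player games.
In 2010, Fori\v{s}ek \cite{forisek} gave general hardness criteria for platform games, and in 2014 Viglietta \cite{viglietta} extended them.
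In 2015, Aloupis et al.\ \cite{aloupis} based NP-hardness and PSPACE-hardness frameworks on door gadgets.
In 2020, Bosboom et al.\ \cite{doors} showed that, for one player, doors simulate all gadgets and remain PSPACE-hard in the plane.
In 2026, Chung et al.\ \cite{gizmos} gave a formal theory of such simulations, again for one player.

Two-player frameworks are more recent.
In 2019, Zhang \cite{zhang} introduced doors whose paths have owners, and applied them to Xiangqi, Janggi and then Dou Shou Qi \cite{doushouqi}.
That framework uses all types except RBB and BRR.
Demaine, Hendrickson and Lynch \cite{dhl} proved that two-player races are EXPTIME-complete for every reversible deterministic gadget with interacting tunnels.
Their tunnels have no owners, and their players take one step each in turn.
The papers \cite{zhang} and \cite{dhl} are the closest to ours.
We know of no earlier classification by ownership, or of gadget races against an opponent of unbounded speed.

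Several of our ideas have precedents.
Fast opponents are familiar in pursuit games \cite{fast}.
Players who occupy separate regions and control each other by threats occur in the guarding game \cite{guard, samal}.
Storing a bit in two doors is standard (compare \cite{doors}).
Stopping a game at its first repetition goes back to Ehrenfeucht and Mycielski \cite{em}.

We use four classical facts: alternating polynomial space equals EXPTIME \cite{cks}; Savitch's theorem \cite{savitch}; NL is closed under complement; and deciding whether one CNF formula is satisfiable and a second is not is DP-complete \cite{py}.
Here DP is the class of intersections of a language in NP with a language in coNP.

\section{Hardness Frameworks}

\subsection{Door Races}

An instance consists of two disjoint finite directed multigraphs, one for Red (she) and one for Black (he), and a set of doors.
Each graph has a start vertex and a different finish vertex.
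Each door $d$ is initially open or closed, and labels exactly three arcs, written $+d$, $\tr d$ and $-d$. An arc has at most one label.
A \emph{step} moves an avatar along one arc of its graph.
The arc $+d$ opens $d$, the arc $-d$ closes it, and the arc $\tr d$ may be used only while $d$ is open.
The type of $d$ lists the owners of $+d$, $\tr d$ and $-d$.
If a construction does not mention a finish vertex or one of the arcs of a door, it is placed out of reach.

A \emph{configuration} records the two vertices and the states of all doors. Both players see it.
The first avatar to reach its finish wins, and an infinite play is not a win for Red.
We consider two rules.
\begin{itemize}
\item In the \emph{timed race} the turns alternate, Red first, and a turn is at most one step.
\item In the \emph{untimed race} the turns alternate, Black first. A turn of Red is at most one step, and a turn of Black is any finite number of steps, possibly none.
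\end{itemize}
The decision problem is whether Red has a winning strategy.
Both problems are in EXPTIME, by backward induction on the configurations.
A turn of Black never needs more steps than there are configurations. Hence Red wins the untimed race exactly when, for every $k$, she wins against a Black who is limited to $k$ steps per turn.

Write $c\preceq c'$ if the avatars have the same vertices in $c$ and $c'$, every door traversed by Red that is open in $c$ is open in $c'$, and every door traversed by Black that is open in $c'$ is open in $c$.

\begin{lemma}\label{mono}
If $c\preceq c'$ and Red wins from $c$, then she wins from $c'$ with the same player to move.
\end{lemma}

\begin{proof}
A red step that is legal in $c$ is legal in $c'$, and a black step that is legal in $c'$ is legal in $c$.
Making the same step in both configurations preserves $\preceq$. So Red can copy her strategy.
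\end{proof}

In \cite{zhang} some door operations are optional.
They are exactly those that favour the operator, so by the same copying argument it makes no difference that ours are compulsory.

\subsection{Door Programs}

A \emph{door program} is a game between players I and II with a single token on a directed graph without loops.
Its arcs carry door labels as above, each label at most once.
There is one \emph{accept} vertex and one \emph{reject} vertex, without outgoing arcs. Every other vertex is one of the following:
\begin{itemize}
\item a \emph{plain vertex}, with one outgoing arc, which is unlabelled or of the form $+d$ or $-d$;
\item a \emph{I-vertex} or \emph{II-vertex}, with two unlabelled outgoing arcs, between which that player chooses;
\item a \emph{test}, with two outgoing arcs $\tr d$ and $\tr d'$, exactly one of which is usable whenever the token arrives.
\end{itemize}
Every play must be finite, and I wins if it ends at accept.
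We call tests and II-vertices \emph{forks}.

\begin{lemma}\label{program}
Deciding whether I wins is EXPTIME-hard for door programs with one II-vertex, and PSPACE-hard for door programs with none.
\end{lemma}

\begin{proof}
Take an alternating polynomial-space machine with a binary tape and binary branching, clocked so that all branches halt.
On a given input it becomes a \emph{flowchart} of polynomial size. There is one Boolean variable per tape cell, and a few nodes for each pair of a state and a head position.
The nodes are assignments $x:=0$ or $x:=1$, tests of a variable, binary choices of I or II, accept and reject.
One choice node for II suffices: store the name of the current node in extra variables, jump to the common choice node, record the choice, and return by testing these variables.
A deterministic machine needs no choice node.

It remains to implement variables while using each label once.
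A \emph{bit} is a pair of doors in opposite states. It can be set to $1$ at one place, set to $0$ at one place, and tested at one place.
Give each node that tests $x$ its own bit, holding a copy of $x$.
For each $x$ and $\varepsilon\in\{0,1\}$, one subroutine sets all copies of $x$ to $\varepsilon$.
Each node $x:=\varepsilon$ has a private return bit, initially $0$. The node sets this bit to $1$ and jumps to the subroutine.
The subroutine ends by testing the return bits of its callers in turn. On finding a $1$, it resets that bit and jumps to the successor of that caller.
The unused outcome of the last test leads to reject.
\end{proof}

\subsection{PSPACE-hardness Framework}

For RRR doors, let Red's graph be a door program without II-vertices, with accept as her finish.
For BBB doors, give this graph to Black, and give Red a single arc to her finish.
Red wins the first untimed race exactly when I wins the program, and the second exactly when I loses.

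For RRB or BRB doors we reduce from the truth of $Q_1x_1\cdots Q_nx_n\,\varphi$, where $\varphi$ is in CNF.
All doors start open and no open path is used, so the two types behave alike.
An \emph{escape} is a traverse arc leading to Red's finish.

\textbf{Variable gadget.}
Black's graph is a chain of $n$ pairs of parallel branches.
Branch $(i,\varepsilon)$ closes a door $e_{i,\varepsilon}$, and one door for each literal occurrence that is false when $x_i=\varepsilon$.
After the two branches merge, an arc closes a door $e_i$.
Red's graph also begins with $n$ stages.
For existential $x_i$ she visits one of two vertices, with escapes $\tr e_{i,0}$ and $\tr e_{i,1}$ respectively.
For universal $x_i$ she visits a vertex with escape $\tr e_i$.

\textbf{Clause gadget.}
A clause is a bundle of parallel arcs, which traverse the doors of its literal occurrences.
Red passes the clauses in series and then finishes.

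If the formula is false, Black passes gadget $i$ when Red arrives at an escape of stage $i$.
He copies her existential choices and makes refuting universal choices.
Every escape is closed when she could use it, and some clause is blocked.

If the formula is true, Red follows a winning strategy for the formula and takes any open escape.
If her escape at stage $i$ is closed, Black has entered a branch of gadget $i$, and for existential $x_i$ it is the branch she chose.
So the branches he enters define a satisfying assignment, and the doors of its true literals are never closed.
This proves the following.

\begin{proposition}\label{pspacehard}
The untimed race is PSPACE-hard with any one of the types RRR, BBB, RRB and BRB.
\end{proposition}

\subsection{EXPTIME-hardness Frameworks}

We turn a door program with one II-vertex into an untimed race that Red wins exactly when I wins the program.
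In the first three constructions Red's graph is a modified copy of the program, with accept as her finish, and Black cannot reach his finish.

\textbf{Choice gadget (RRR and BRB).}
The doors of the program have type RRR.
Label the arcs leaving the II-vertex $\tr g_0$ and $\tr g_1$, where $g_0,g_1$ are initially open BRB doors.
Black starts at a hub $h$, and his graph consists of the two cycles
\[
h\arc{-g_i}\bullet\arc{+g_i}h \qquad (i=0,1).
\]
He can close either door when Red arrives, but never both.
So he can enforce any strategy of II, and Red can always continue a play of the program.

\textbf{Request gadget (BRR with BRB, or BRR with RRB).}
The doors of the program have type BRR, so Red must make Black open them.
A \emph{request} for a nonempty set $A$ of BRR doors uses two new doors $e'$ and $e$.
Red passes two consecutive vertices $w'$ and $w$, with escapes $\tr e'$ and $\tr e$ respectively.
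Black has two cycles through a hub $h$, which is his start and is shared by all requests:
\[
h\arc{-e'}\bullet\longrightarrow h,
\qquad\qquad
h\arc{+d\ (d\in A)}\bullet\arc{-e}\bullet\longrightarrow h .
\]
The arcs $+d$ are parallel.
If $e',e$ have type BRB, they start open, and the last arcs of the two cycles are $+e'$ and $+e$.
If they have type RRB, they start closed, and Red's arcs into $w'$ and $w$ are $+e'$ and $+e$.

Black can answer a request by opening just one door of $A$, of his choice. He takes $-e'$ when Red is at $w'$, and goes through $h$ and $+d$ to take $-e$ when she is at $w$.

Conversely, if Red finds both escapes closed, Black has passed some $+d$ with $d\in A$ since she entered $w'$.
For BRB, he was inside the first cycle when she left $w'$, and is just after $-e$ when she leaves $w$.
For RRB, he passed $-e'$ while she was at $w'$, and $-e$ while she was at $w$.
In both cases he went through $h$ and an arc $+d$ in between.

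Replace each arc $+d$ of the program by a request for $\{d\}$.
At the II-vertex use two new BRR doors. Red passes $-g_0$, $-g_1$ and a request for $\{g_0,g_1\}$, and leaves by $\tr g_0$ or $\tr g_1$.
If II wins, Black answers each request with one door, following the strategy of II, and the race simulates the program exactly.
If I wins, Red follows the strategy of I and takes any open escape.
Until she escapes, every door that is open in the simulated play is open in the race, and one of $g_0,g_1$ is open when she needs it. So she finishes.

\textbf{Audit gadget (RRR, RRB and BBB).}
With these types Black is able to close both exits of the II-vertex. We give him an exponential budget, and let Red check whether he has overspent it.

Start from the flowchart in the proof of Lemma \ref{program}.
No play repeats a configuration, so every play has fewer than $M=2^m$ steps for some polynomially bounded $m$.
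Add a binary counter $t$, initially $0$, and four initially closed RRB doors $e,f,g_0,g_1$.
In place of the choice node of II, Red increments $t$, passes $+e$, $+g_0$, $+g_1$, and arrives at a vertex $w$.
From $w$ the arcs $\tr g_0$ and $\tr g_1$ lead to the two successors of that node, and $\tr e$ is an escape. A fourth, unlabelled arc starts the \emph{audit}:
\begin{quote}
while $t<M$: increment $t$, pass $+f$, and visit a vertex $w'$ with escape $\tr f$.
\end{quote}
Black runs the following flowchart, with a counter of his own:
\begin{quote}
repeat $M$ times: take one of the parallel arcs $-g_0$, $-g_1$, $-f$, then take $-e$.
\end{quote}
Both loops lead to dead ends.
Implement the variables as in Lemma \ref{program}, with RRR doors for Red and BBB doors for Black.
Call a step along $-g_0$, $-g_1$ or $-f$ a \emph{payment}.

If II wins, Black runs his loop once whenever Red arrives at $w$ or $w'$.
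At $w$ he closes the exit that II rejects, and at $w'$ he closes $f$. Each time he also closes $e$.
He has then paid exactly $t\le M$ times, so his budget suffices and Red never finishes.

If I wins, Red follows the strategy of I and takes any open escape.
Otherwise, at $w$ she takes an open exit if there is one, and starts the audit if there is none.
Suppose she starts it on her $t$-th visit to $w$.
Black closed $e$ for each of the earlier visits, so he had paid at least $t-1$ times before she last opened $g_0$ and $g_1$.
He has paid twice since.
At most $M-t-1$ payments remain, while the audit opens $f$ exactly $M-t$ times. So Red escapes.

\textbf{Escort gadget (RBR alone, or RBB alone).}
Here all doors have the given type, so nothing ever obstructs Red.
Both avatars follow the program.
Each vertex $v$ has copies $v_R$ and $v_B$, the avatars begin at the copies of the start, and Red's copy of accept is her finish.

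For each arc $a=(u,v)$ take new doors $g_a$, its \emph{gate}, and $x_a$.
If $u$ has a second outgoing arc, call it $\bar a$.
If $u$ is a fork, take also a door $k_a$, and for RBR a door $h_a$.
All new doors start closed.
Let $\langle z\rangle$ stand for the arc $+z$ in the case RBB, and for the two arcs $+z,-z$ in the case RBR.
Let $\ell_R(a)$ be the label of $a$ if Red owns that label, and no label otherwise; define $\ell_B(a)$ likewise.
The two \emph{corridors} of $a$ are
\begin{align*}
&u_R\arc{\langle k_a\rangle}\bullet\arc{\ell_R(a)}\bullet\arc{\langle g_a\rangle}a_R\longrightarrow v_R,\\
&u_B\arc{\ell_B(a)}\bullet\arc{\text{entrance}}w_a\arc{\tr g_a}a_B\longrightarrow v_B,
\end{align*}
and they have the side exits
\[
a_R\arc{+x_a}\bullet\longrightarrow\fin_R,\qquad
a_B\arc{\tr x_a}\fin_B,\qquad
w_a\arc{\tr k_{\bar a}}\fin_B .
\]
The parts involving $k_a$ and $k_{\bar a}$ are present only at forks.
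We call $w_a$ a \emph{waiting vertex}, and Red's side exit a \emph{challenge}.
If $u$ is a I-vertex, Black's two corridors coincide up to a common waiting vertex $w_a=w_{\bar a}$.
The entrance depends on the type.
\begin{itemize}
\item For RBB, it is a path that closes every door whose traverse arc leaves $w_a$.
\item For RBR, it is unlabelled unless $u$ is a fork. At a fork it is $\tr h_a$, and Red passes $\langle h_a\rangle\langle h_{\bar a}\rangle$ after $u_R$, before her two corridors separate.
\end{itemize}

Suppose II wins.
When Red reaches $u_R$, Black goes to a waiting vertex of $u$ as soon as its entrance permits.
At a fork he picks the arc $a$ given by the test or by the strategy of II.
When Red opens a gate in front of him he passes it, and he stays just behind it until she reaches the next program vertex.
The labels are then executed in the order of the program.
Red has two kinds of improper moves:

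(1) If she enters the corridor of $\bar a$ at a fork, she opens $k_{\bar a}$, and Black finishes from $w_a$.

(2) If she challenges, she opens $x_a$, and Black finishes from $a_B$ before her next step.

Without such moves she follows a play that I loses, so she never finishes.

Suppose I wins.
Red simulates a play, one arc $a=(u,v)$ per \emph{stage}.
At a I-vertex she follows the winning strategy.
At a fork she decides where her corridors separate. She takes the arc whose corridor Black has entered, or, if he has entered neither, any arc that is legal in the simulated play.
Call Black \emph{punctual} if, on this visit to $u$, he passes $-g_a$ before she opens $g_a$ (RBB), or passes $\tr g_a$ before she closes $g_a$ (RBR).
At $a_R$ she goes on to $v_R$ if he was punctual, and challenges otherwise.

We show by induction on the stages that Black never finishes, and that a punctual Black follows the simulated arcs, with their labels executed in order.
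When a stage begins, he is in the corridor of the previous arc, at $u_B$, or before a gate in a corridor leaving $u$.
The previous arc does not leave $u$, since the program has no loops.
He can reach $u_B$ only after Red has opened the previous gate, hence after the previous label has been executed. So a test at $u$ gives him the simulated outcome, and Red's arc $a$ is legal.
Moreover, he can leave a waiting vertex of $u$ only through a door that Red opens in this stage. For RBR all other such doors are closed, and for RBB he closes them on his way in.
His improper moves are the following:

(1) He lingers in the previous corridor. Its side exits are closed to him, and Red does not open them in this stage.

(2) He tries to use $k_a$, which is traversed from $w_{\bar a}$. When Red opens $k_a$, he has not entered the corridor of $\bar a$. To reach $w_{\bar a}$ he must then close $k_a$ (RBB), or pass $h_{\bar a}$, which is already closed (RBR).

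(3) He is not punctual. From then on $g_a$ is closed whenever he is at $w_a$, so he cannot reach $a_B$. Red's challenge wins.

If he is punctual, he has taken the corridor of $a$, and the label of $a$ has been executed before the stage ends. This completes the induction.
Red therefore wins by a challenge or by reaching accept.

All four constructions take polynomial time, and together they cover the six sets.

\begin{proposition}\label{exphard}
The untimed race is EXPTIME-hard for each set of types in (\ref{hard}).
\end{proposition}

\textbf{Remarks.}
In each construction Black's defence needs at most $L$ steps per turn, for a polynomially bounded $L$.
So the reduction is correct under every schedule that gives Red infinitely many turns and lets Black make at least $L$ steps before each of them.
Some such condition is necessary unless PSPACE equals EXPTIME.
If the answer were the same under all schedules, including those with an arbitrarily fast Red, then Red would win exactly when she can finish while Black stands still. That can be decided in polynomial space.

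\section{Complexity of Untimed Races}

We give polynomial-space algorithms for the three sets
\begin{gather*}
E_1=\ty{RRR,BRR,BBB,BBR},\qquad E_2=\ty{RRB,BRB,BBB,BBR},\\
E_3=\ty{RRR,RRB,BBR}.
\end{gather*}
In none of them can Red open a door for Black. Consequently, whatever Black can do later he can also do now.

\begin{lemma}\label{ahead}
Suppose there are no RBR or RBB doors. If Red's steps are deleted from a legal sequence of steps, the remaining sequence is legal.
\end{lemma}

\begin{proof}
Red can only close the doors that Black traverses. By induction, each such door that is open in the original sequence is open at the corresponding point of the shortened one.
\end{proof}

Write $c\leadsto c'$ if Black can get from $c$ to $c'$ by his own steps. By Savitch's theorem this can be tested in polynomial space.
Each algorithm first tests whether Black can finish on his first turn, and answers no if he can.
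If he cannot, then by Lemma \ref{ahead} he never can, and we ignore his finish from then on.

Call a configuration \emph{won} if Red wins from it with Black to move. Its \emph{rank} is the least number of turns within which she can be sure to finish.
If $c$ is won and $c\leadsto c'$, then $c'$ is won and its rank is no larger, because any turn from $c'$ extends to a turn from $c$.

\subsection{Black Cannot Obstruct Red}

With types in $E_1$, Black never closes a door that Red traverses.
If Red has a route to her finish while Black stands still, it stays legal whatever he does.
If she has none, he stands still.
So Red wins exactly when she can finish alone and Black cannot finish alone. This is decidable in polynomial space.

Four subsets of $E_1$ are easier.
Without doors, both conditions concern directed reachability, and the problem is NL-complete.

For Red alone, BRR doors only close. Removing a cycle from her route keeps it legal, so her problem is in NP.
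It is NP-hard: let her pass one of two branches per variable, closing the doors of the false literal occurrences, and then pass the clause gadgets.

For Black alone, BBR doors only open. A shortest route repeats no vertex between two changes of doors, so his problem is in NP.
It is NP-hard by the same construction, now opening the doors of the true literal occurrences \cite{aloupis}.

A player who traverses no doors faces plain reachability, and the two graphs can be chosen independently. Hence we have the following.

\begin{proposition}\label{e1}
The untimed race with types in $E_1$ is in PSPACE.
It is NL-complete for $\emptyset$, NP-complete for $\ty{BRR}$, coNP-complete for $\ty{BBR}$ and DP-complete for $\ty{BRR,BBR}$.
\end{proposition}

\subsection{Red Cannot Harm Herself}

With types in $E_2$, Black can run an exponentially long computation in his BBB doors while he obstructs Red.
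We show that if he can hold her off at all, he can force a repetition within polynomially many turns.

Let Red's graph have $n$ vertices, and let there be $D$ doors.
Let $S(c)$ be the set of open RRB doors and closed BBR doors in $c$.
Red's steps can only add doors to $S$, and Black's steps can only remove them.
The other doors are opened and closed by Black alone.

Let $U$ be the set of configurations from which Red, being to move, does not win.
The relation $\leadsto$ divides $U$ into classes of mutually reachable configurations.
Call a class \emph{final} if no other class of $U$ can be reached from it, and fix one representative of each final class.

\textbf{Eager strategy.}
Suppose Red does not win the race.
Then Black can reach $U$ on his first turn. Whenever he ends a turn in $U$, Red cannot finish on her next turn, and he can reach $U$ again.
The eager strategy is to end every turn at the representative of a final class.

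Let $c_1,c_2,\dots$ be the configurations at the ends of his turns, and suppose Red has the same vertex in $c_i$ and $c_j$, where $i<j$.
By Lemma \ref{ahead}, the black steps made between $c_i$ and $c_j$ can be made directly from $c_i$. Let $c^*$ be the result.
Then $c^*$ and $c_j$ agree on both vertices and on all BBB and BRB doors, and $S(c^*)\subseteq S(c_j)$.
Thus $c^*\preceq c_j$, and Lemma \ref{mono} gives $c^*\in U$.

The class of $c_i$ is final, so $c_i\leadsto c^*\leadsto c_i$.
Since Black can only shrink $S$, we get
\[
S(c_i)=S(c^*)\subseteq S(c_j).
\]
If equality holds, then $c_j=c^*$ lies in the class of $c_i$. Both are representatives, so $c_j=c_i$.

Put $N=n(D+1)+1$.
Among $c_1,\dots,c_N$ some red vertex occurs $D+2$ times. The corresponding sets $S$ form a chain, so two of them are equal, and a configuration repeats.

\textbf{Algorithm.}
Cut the race off after $N$ turns of Black, and declare him the winner if two of his turns end in the same configuration before Red finishes.
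If Red does not win the race, the eager strategy wins this short game.
If she wins the race, she can play so that the number of turns she needs decreases strictly, and then nothing repeats.
The short game has polynomial depth, and its moves can be enumerated in polynomial space. Depth-first search solves it.

\begin{proposition}\label{e2}
The untimed race with types in $E_2$ is in PSPACE.
\end{proposition}

\subsection{Black Cannot Harm Himself}

With types in $E_3$, Red can count in her RRR doors, so an early repetition cannot be forced.
Instead we divide the race into polynomially many levels, and reduce each level to a one-player search.

Write a configuration as $(s,b,O)$. Here $b$ is Black's vertex, $O$ is the set of open BBR doors, and $s$ consists of Red's vertex and the states of the RRR and RRB doors.
The legality of a red step depends only on $s$, and that of a black step only on $(b,O)$.
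Black's steps can only enlarge $O$ and close RRB doors. Red's steps never enlarge $O$.

\textbf{Tours and levels.}
A \emph{tour} is a legal closed walk of Black, possibly empty.
A configuration is \emph{complete} if no tour changes a door.
Tours from a configuration $c$ can be concatenated, so one tour uses every arc that lies on any of them.
Its result $\hat c$ is complete, and can be computed in polynomial space.
We have $c\leadsto\hat c$ and $\hat c\preceq c$. So $c$ is won exactly when $\hat c$ is won.

Let $c=(s,b,O)$ be complete.
Let $K$ be the set of vertices on its tours, and $R(c)$ the set of vertices that Black can reach alone.
The \emph{level} of $c$ is the pair $(|R(c)|,|O|)$, ordered lexicographically.
The configurations $(s,b',O)$ with $b'\in K$ are complete, have the same level, and are mutually reachable by Black.

\begin{lemma}\label{level}
Let $y$ be reached from the complete configuration $c=(s,b,O)$ by any steps of the two players.
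Then either $\hat y$ has lower level than $c$, or $\hat y=(s',b',O)$ with $b'\in K$, and the black steps from $c$ to $\hat y$ form the beginning of a tour from $c$.
\end{lemma}

\begin{proof}
Lemma \ref{ahead} gives $R(\hat y)\subseteq R(c)$. If the inclusion is strict, the level drops.
Otherwise Black can return from $\hat y$ to $b$. By Lemma \ref{ahead}, his steps together with this return form a tour from $c$.
So his vertex in $\hat y$ lies in $K$, and he has opened no door outside $O$.
The set of open BBR doors in $\hat y$ is therefore $O$ or a proper subset of $O$.
\end{proof}

\textbf{Search within a level.}
Fix $b$ and $O$ as above, and let $X$ be the set of complete configurations of the form $(s,b,O)$.
Let $C$ be the set of RRB doors whose close arcs lie on tours. These doors are closed throughout $X$.
For $x\in X$ and a legal red step $\mu$ that does not finish, define $\mu(x)\in X$ by making the step, resetting the open BBR doors to $O$, and closing the doors of $C$.
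For $x=(s,b,O)\in X$ we use two conditions.
\begin{itemize}
\item $x$ is \emph{safe} if Red, being to move, wins from every complete $z$ of lower level with $x\leadsto z$.
\item $x$ is \emph{decisive} if, for every $b'\in K$, Red has a step from $(s,b',O)$ that either finishes or leads to some $y$ for which $\hat y$ is won and has lower level.
\end{itemize}

\begin{lemma}\label{path}
A configuration $x\in X$ is won if and only if there is a sequence $x=x_0,\dots,x_k$ of safe configurations, with $x_{i+1}=\mu_i(x_i)$ for red steps $\mu_i$, such that $x_k$ is decisive.
\end{lemma}

\begin{proof}
Suppose the sequence exists, and write $x_i=(s_i,b,O)$. We show by downward induction that $x_i$ is won.
Let Black's turn lead from $x_i$ to $y$.
If $\hat y$ has lower level, Red wins by safety and Lemma \ref{mono}.
Otherwise Lemma \ref{level} shows that he has changed no door, and $y=(s_i,b',O)$ with $b'\in K$.
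If $i=k$, Red wins because $x_k$ is decisive.
If $i<k$, she plays $\mu_i$, and the result $y'$ satisfies $(s_{i+1},b',O)\preceq y'$.
Since $x_{i+1}$ is won and $x_{i+1}\leadsto(s_{i+1},b',O)$, the configuration $y'$ is won.

Conversely, let $x=(s,b,O)$ be won. We use induction on its rank.
Clearly $x$ is safe. If it is decisive, take $k=0$.
Otherwise let Black move to a vertex $b'\in K$ for which the condition fails.
Red's fastest winning reply does not finish, and leads to a won configuration $y$ of smaller rank.
It is not a pass, since Black could then return to $x$. So it is a step $\mu$, and by the choice of $b'$ the level of $\hat y$ is not lower.

By Lemma \ref{level}, $\hat y=(s',b',O)$, and the tour from $y$ to $\hat y$ closes only doors of $C$.
All doors of $C$ are closed in $\hat y$, because $\hat y$ is complete. Hence $\mu(x)=(s',b,O)$ and $y\leadsto\hat y\leadsto\mu(x)$.
So $\mu(x)$ is won and has smaller rank than $x$, and the induction hypothesis supplies the rest of the sequence.
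\end{proof}

\textbf{Algorithm.}
To decide whether a complete configuration is won, search for the sequence of Lemma \ref{path} by Savitch's method.
Decisiveness is tested by recursive calls at lower levels.
So is safety. Indeed, Red wins from $z$ exactly when some step finishes, or some step or pass leads to a $y$ with $\hat y$ won, and by Lemma \ref{level} the level of $\hat y$ is at most that of $z$.
There are polynomially many levels, and each call uses polynomial space of its own.
We apply this procedure to $\hat c$, where $c$ is the initial configuration.

\begin{proposition}\label{e3}
The untimed race with types in $E_3$ is in PSPACE.
\end{proposition}

\subsection{The Classification}

The frameworks and the algorithms leave no set of types uncovered.

\begin{theorem}\label{untimed}
Let $T$ be a set of door types. On directed graphs, with passing allowed, deciding whether Red wins the untimed race with types in $T$ is
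\begin{itemize}
\item EXPTIME-complete, if $T$ contains one of the six sets in (\ref{hard});
\item complete for NL, NP, coNP and DP, if $T$ is $\emptyset$, $\ty{BRR}$, $\ty{BBR}$ and $\ty{BRR,BBR}$ respectively;
\item PSPACE-complete in every other case.
\end{itemize}
\end{theorem}

\begin{proof}
The first two cases are Propositions \ref{exphard} and \ref{e1}.
Suppose $T$ contains none of the six sets. In particular it contains neither RBR nor RBB.

If $T$ contains BRB, it contains neither RRR nor BRR, so $T\subseteq E_2$.
If $T$ contains RRB but not BRB, it omits BRR and at least one of RRR and BBB, so $T\subseteq E_2$ or $T\subseteq E_3$.
If $T$ contains neither BRB nor RRB, then $T\subseteq E_1$.
By Propositions \ref{e1}, \ref{e2} and \ref{e3} the problem is in PSPACE.
It is PSPACE-hard by Proposition \ref{pspacehard} unless $T\subseteq\ty{BRR,BBR}$.
\end{proof}

\textbf{Remarks.}
Any two of $E_1,E_2,E_3$ share two types, and all three share one.
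So $16+16+8-3\cdot4+2=30$ sets lie in one of them, and the other 226 are EXPTIME-complete.
The type BBR, one of the two mixed doors built explicitly in \cite{zhang}, occurs in none of the sets (\ref{hard}).
The algorithms never use that a label occurs only once, so they also apply to doors with many open, traverse and close paths.

\section{Complexity of Timed Races}

Call a type \emph{mixed} if it is neither RRR nor BBB.
We show that at equal speeds each mixed type is hard alone.
First let the type be RBR, RBB or BBR, so that Black traverses and Red operates at least one of the other two paths.

\textbf{Referee gadget.}
Suppose each player has a \emph{main graph} with at most $n$ vertices and no finish, and every pair $(r,b)$ of a red and a black main vertex is coloured red or black.
We attach a private \emph{runway} to each main vertex.
A red runway is a path of $2n+4$ arcs to Red's finish.
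A black runway has $n+3$ arcs to a junction. From there a slow lane of $n+2$ unlabelled arcs and a fast lane of $n$ arcs lead to Black's finish.
\begin{itemize}
\item For RBR and RBB, each black pair $(r,b)$ has an initially closed door, which runway $r$ opens. The first arc of fast lane $b$ is replaced by the traverse arcs of the doors of $b$, in parallel.
\item For BBR, each red pair $(r,b)$ has an initially open door, which runway $r$ closes. Fast lane $b$ traverses the doors of $b$ in series.
\end{itemize}
Red's operations lie on the first $n$ arcs of her runway.
After she has passed these arcs on runway $r$, fast lane $b$ is passable exactly when $(r,b)$ is black.
The first step of either player onto a runway is a \emph{call}.

\begin{lemma}\label{referee}
If a player calls when the avatars are at $(r,b)$, then the player whose colour is that of $(r,b)$ can force a win in the timed race.
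\end{lemma}

\begin{proof}
Let the pair be red. Red runs down runway $r$ without delay.
If she called, Black has $2n+3$ turns before she finishes, so he needs to enter runway $b$ at once and use its fast lane.
If he called, he has $2n+4$ turns including the call, and the slow route takes $2n+5$.
In both cases fast lane $b$ is blocked when he reaches it.

Let the pair be black. Black runs to the junction of runway $b$ without delay.
When he is about to leave it, Red has had $n+4$ turns if she called, counting the call, and $n+3$ turns since the call otherwise.
If she has made at most $n+2$ runway steps, she needs at least $n+2$ more, and he wins by the slow lane.
Otherwise she is on runway $r$, has passed its operations, and needs at least $n$ more steps. He wins by the fast lane.
\end{proof}

Thus a player who is to move at a pair of the opponent's colour must step, within the main graph, to a pair of his or her own colour. Anything else loses.

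\textbf{Main graphs.}
Take a door program, and give its doors the chosen type.
Insert two unlabelled arcs, with new vertices, after each arc that leaves a vertex of outdegree two. Also insert an unlabelled arc at the start.
Black's main graph is the program with only his labels kept.
Red's main graph is the program with only her labels kept, and with the two successors of each fork identified.
Let $\pi$ be the resulting map from black to red vertices.
Colour $(r,b)$ red in the following cases, and black otherwise:

(1) $r=\pi(b')$ for a successor $b'$ of $b$;

(2) $r$ and $b$ are the two different successors of a I-vertex;

(3) $r$ and $b$ are both accept.

The race begins at the two copies of the start.
A pair $(\pi(b),b)$ is black unless $b$ is accept, so Red must step to $\pi(b')$ for a successor $b'$ of $b$.
The pair is then red, and Black must step to a successor of $b$.
At a I-vertex, case (2) makes him copy her choice.
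At a fork her step chooses nothing. He takes a legal arc, and her next step must follow him.
So the avatars execute a play of the program, with Red as I and Black as II.
If it ends at accept, Black cannot restore a black pair. If it ends at reject, Red cannot restore a red pair.
Hence Red can force a win if I wins, and Black can force a win if II wins.

For BRB, BRR and RRB, begin this race after Red's forced first step, and exchange the colours.
The new Red moves first, and wins exactly when II wins.

\begin{theorem}\label{timed}
On directed graphs, with passing allowed, deciding whether Red wins the timed race with types in $T$ is EXPTIME-complete if $T$ contains a mixed type, and is in PSPACE otherwise.
\end{theorem}

\begin{proof}
Hardness follows from the construction, Lemma \ref{program}, and the closure of EXPTIME under complement.
Without mixed doors the avatars do not interact. It then suffices to compare the lengths of their shortest routes, which can be computed in polynomial space.
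\end{proof}

\textbf{Remarks.}
BBR doors show the effect of timing most sharply.
Alone they are EXPTIME-complete at equal speeds, and only coNP-complete when Black may be arbitrarily fast.

\section{Conclusion}

We have classified the untimed race for all 256 sets of door types.
Six minimal sets give EXPTIME-hardness frameworks which only require Black to be fast enough, and three maximal sets admit polynomial-space algorithms.
At equal speeds, any one mixed type can replace the six types of \cite{zhang}.

Our results concern the abstract frameworks. We have not built new Xiangqi or Janggi positions, and an application to a concrete game must still check that its door paths behave as indivisible steps.
We have also used one-way and crossover gadgets freely.
The three algorithms remain valid without them, but we do not know which of the six sets stay EXPTIME-hard in planar or undirected networks.

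\end{document}
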